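# A Data-Rate Theorem for Switched Linear Systems with Quantized Output Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a continuous-time switched linear system with state jumps can be made input-to-state stable, with respect to disturbances and measurement noise, through an $N$-level quantizer of its periodically sampled output. The switching signals have an average dwell time, which may be arbitrarily small, and the current and past modes are known to the quantizer and the controller. The quantizer may be adjusted using its previous symbols, but it acts on the current output sample only. Stabilization is possible if and only if the plant is stabilizable and the volume growth of every subspace, divided by $N$ for each sample at which that subspace is visible in the output, decays at a uniform exponential rate. The resulting data rate can exceed the worst-case topological entropy by an arbitrarily large factor, even when every mode is observable. For stabilizable and detectable plants, the entropy bound is recovered if the sensor can store past samples.

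## I. Introduction

A basic problem of quantized control is to find how coarse the measurements can be before stabilization becomes impossible. For a linear time-invariant plant, the data-rate theorem gives the answer: the number of symbols per sample must exceed the product of the moduli of the unstable eigenvalues [1], [2]. When only an output is measured, this bound is usually attained by placing a state estimator in the sensor and encoding the estimate. A simpler device quantizes the output itself and merely adjusts its range as symbols arrive [3]–[5].

Wakaiki and Yamamoto [6] studied the simpler device for switched linear systems with jumps and a known mode. They obtained asymptotic stability for stabilizable and observable modes, a sufficiently fine quantizer, and a sufficiently large average dwell time [7]. They left open the joint design of the quantizer and the controller, as well as the treatment of disturbances. Other sufficient conditions are available for quantized outputs [8], [9] and quantized states [10]–[12]; these works also allow incomplete mode information.

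Exact results are known when the whole state is measured. Berger and Jungers [13], [14] showed that, with a known mode, the minimal data rate is the worst-case topological entropy, that is, the largest growth rate of volumes of any dimension. To our knowledge, no exact condition has been given for a switched plant whose output is quantized directly. Even without switching, the bound on the number of adaptive thresholds in [15] may be conservative beyond first-order plants.

This paper solves the following problem. Given a switched plant with known mode, a class of switching signals, a sampling period, and a number $N$ of levels, characterize the existence of a quantizer and a controller that achieve input-to-state stability (ISS). Apart from stabilizability, the condition is that every nonzero subspace $V$ of initial states satisfy

$$
\frac{\text{volume growth of }V\text{ over }T\text{ samples}}{N^{\,\text{number of these samples at which }V\text{ is visible}}}\ \le\ c\,\vartheta^{T},\qquad \vartheta<1 .
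$$

Thus the minimal rate depends on the output matrices, and it is not the entropy of the plant. In a two-mode example with observable modes, the ratio of the two is exactly $\tau_a/(\tau_a-\tau_s)$, where $\tau_s$ is the sampling period and $\tau_a>\tau_s$ is the average dwell time. We also give the exact conditions for sensors that store samples and for slow switching. Finally, we show that one bit per sample suffices, under fast sampling, at every average dwell time at which an observer-based loop with bounded gains is uniformly exponentially stable.

The difficulty is that the quantizer knows neither which directions will grow nor which will be hidden by future switching. Moreover, an exact result cannot afford to lose a fixed fraction of a bit at each sample, so no level can be reserved to signal saturation. We track the volumes of the estimation uncertainty in all dimensions at once. The thresholds divide a weighted sum of these volumes into equal parts, so that one symbol serves all the visible dimensions. Saturation is handled through the convexity of the set of states consistent with the symbols.

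Several ingredients have precedents. Volume counting is the standard converse argument [1], [2], and exterior powers were used for switched systems in [13], [14]. Rate inequalities indexed by unobservable subspaces occur in the work of Matveev and Savkin [16] on time-invariant plants with several sensors that have memory. Division into parts of equal mass goes back at least to Horstein [17]. Our bounds on partial products of side lengths resemble backlog arguments in online scheduling [18], [19]. ISS under dynamic quantization was developed in [20]–[22], and resetting the zoom after an escape is an idea from [21].

Section II describes the closed loop and states the results, of which Theorem 2.4 is the main one. Its sufficiency and necessity parts are proved in Sections III and IV. Section V proves the three further theorems, Section VI works out the example, and Section VII concludes.

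*Notation:* We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the induced norm. For a matrix $M$ and a subspace $V$, $\|M|_V\|$ is the norm of the restriction of $M$ to $V$. If $f_1,\dots,f_l$ is an orthonormal basis of $V$, then
$$\det(M|V):=|Mf_1\wedge\dots\wedge Mf_l|$$
is the factor by which $M$ multiplies $l$-dimensional volumes in $V$. It equals the product of the singular values of $M|_V$. We set $\det(M|\{0\})=1$. For a sequence $a$, put $\pi_l(a):=a_1\cdots a_l$ and $\pi_0(a):=1$. Logarithms without a base are natural.

## II. Stabilization through a quantized output

### A. Switched linear systems

Let $\mathcal P$ be a finite set of modes. A switching signal $\sigma:[0,\infty)\to\mathcal P$ is piecewise constant and right-continuous, and $N_\sigma(t,s)$ counts its switches in $(s,t]$. The plant is

$$
\dot x=A_{\sigma}x+B_{\sigma}u+d,\qquad y_k=C_{\sigma(k\tau_s)}x(k\tau_s)+v_k\quad(k=0,1,\dots), \tag{1}
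$$

and at each switching time $t$ the state jumps according to

$$
x(t)=R_{\sigma(t),\sigma(t^-)}\,x(t^-). \tag{2}
$$

Here $x\in\mathbb R^n$, $y_k\in\mathbb R^{n_y}$, and $\tau_s>0$ is the sampling period. The jump matrices may be singular. The disturbance $d$ is measurable, and we write $\|(d,v)\|:=\max\{\sup_t|d(t)|,\ \sup_k|v_k|\}$.

For $\tau_a>0$ and $N_0\ge1$, let $\mathcal S(\tau_a,N_0)$ be the set of all signals such that

$$
N_\sigma(t,s)\le N_0+\frac{t-s}{\tau_a}\qquad(t>s\ge0). \tag{3}
$$

**Assumption 2.1.** The admissible signals form a nonempty subset $\mathcal S$ of some $\mathcal S(\tau_a,N_0)$, and $\sigma\in\mathcal S$ implies $\sigma(\cdot+\tau_s)\in\mathcal S$.

This assumption is in force throughout. Let $\Phi_\sigma(t,s)$ be the transition matrix of $\dot x=A_\sigma x$, including the jumps in $(s,t]$. By (3), it is bounded uniformly in $\sigma$ when $t-s$ is bounded. We abbreviate
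$$\Phi_k:=\Phi_\sigma(k\tau_s,0),\qquad \bar C_k:=C_{\sigma(k\tau_s)}.$$

**Definition 2.2.** The plant is *stabilizable over* $\mathcal S$ if there are $c,\lambda>0$ and measurable matrix functions $U_\sigma$, with $U_\sigma(t)$ depending only on $\sigma|_{[0,t]}$, such that the following holds. The solution of $\dot X_\sigma=A_\sigma X_\sigma+B_\sigma U_\sigma$ with $X_\sigma(0)=I$ and the jumps (2) satisfies
$$
\|X_\sigma(t)\|+\|U_\sigma(t)\|\le ce^{-\lambda t}\qquad(\sigma\in\mathcal S,\ t\ge0).
$$

This property involves neither the output nor the quantizer. It holds, with $U_\sigma=K_\sigma X_\sigma$, whenever a bounded causal state feedback $u=K_\sigma(t)x$ gives uniform exponential stability.

### B. Quantizer

At time $k\tau_s$, a symbol $s_k\in\{1,\dots,N\}$ is sent to the controller, where $N\ge2$.

**Definition 2.3.** An *$N$-level quantizer* is a sequence of maps

$$
s_k=q_k\big(y_k;\ s_0,\dots,s_{k-1},\ \sigma|_{[0,k\tau_s]}\big). \tag{4}
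$$

It is a *threshold quantizer* if it selects one coordinate of $y_k$ and $N-1$ thresholds, using only the past symbols and $\sigma|_{[0,k\tau_s]}$, and reports which of the $N$ resulting intervals contains that coordinate. An *$N$-symbol encoder* is a sequence of maps $s_k=q_k(y_0,\dots,y_k;\sigma|_{[0,k\tau_s]})$.

The class (4) contains the sampled quantizers whose zoom and center are updated from the transmitted symbols. No regularity of the maps is assumed. Unlike an encoder, a quantizer retains nothing about an earlier sample except the symbol that it produced.

### C. Controller

A controller is any rule

$$
u(t)=\mathcal C\big(t;\ s_0,\dots,s_{\lfloor t/\tau_s\rfloor},\ \sigma|_{[0,t]}\big)
$$

whose output is measurable and locally bounded in $t$. The closed loop is *ISS over* $\mathcal S$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K_\infty$ such that

$$
|x(t)|+|u(t)|\le\beta(|x(0)|,t)+\gamma(\|(d,v)\|) \tag{5}
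$$

for all $t\ge0$, $\sigma\in\mathcal S$, $x(0)$, $d$, and $v$. In particular, the design may not use a bound on the initial state or on the disturbances.

### D. Main results

Given $\sigma$ and $\delta>0$, call a subspace $V\subset\mathbb R^n$ *visible at sample $k$* if $\|\bar C_k|_{\Phi_kV}\|>\delta$. Let $\nu(V,T)$ be the number of $k\in\{0,\dots,T-1\}$ at which $V$ is visible.

**Condition $(\mathrm V_N)$.** There exist $\delta>0$ and an integer $T\ge1$ such that

$$
\det(\Phi_T|V)\le\tfrac12\,N^{\nu(V,T)}\qquad\text{for all }\sigma\in\mathcal S\text{ and all }V\ne\{0\}. \tag{6}
$$

Over consecutive time intervals, volume factors multiply and the counts $\nu$ add; once a volume factor is zero, it stays zero. Since $\mathcal S$ is shift invariant, $(\mathrm V_N)$ is therefore equivalent to the existence of $\delta,c>0$ and $\vartheta\in(0,1)$ such that

$$
\det(\Phi_T|V)\le c\,\vartheta^TN^{\nu(V,T)}\qquad(T\ge0,\ \sigma\in\mathcal S,\ V\neq\{0\}). \tag{7}
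$$

For the same reason, $1/2$ in (6) can be replaced by any number in $(0,1)$.

**Theorem 2.4.** *Under Assumption 2.1, the following statements are equivalent.*

*(a) Some $N$-level quantizer and controller make the closed loop ISS over $\mathcal S$.*

*(b) For some $\varepsilon,\Lambda>0$, some $N$-level quantizer and controller ensure $|x(t)|+|u(t)|\le\Lambda$ for all $t\ge0$ whenever $\sigma\in\mathcal S$, $|x(0)|\le\varepsilon$, and $\|(d,v)\|\le\varepsilon$.*

*(c) The plant is stabilizable over $\mathcal S$, and $(\mathrm V_N)$ holds.*

*If they hold, then (a) is achieved by a threshold quantizer, with $\beta(r,t)=\beta_0(r)e^{-\lambda t}$ for some $\beta_0\in\mathcal K_\infty$ and $\lambda>0$.*

To compare quantizers with encoders, define

$$
h(\mathcal S):=\lim_{T\to\infty}\frac1{T\tau_s}\log\ \sup_{\sigma\in\mathcal S,\ V\subset\mathbb R^n}\det(\Phi_T|V).
$$

By submultiplicativity, the limit exists and equals the infimum over $T$. This is the expression for the worst-case topological entropy in [13], [14], applied to $\mathcal S$.

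We call the plant *detectable over* $\mathcal S$ if there are $\delta>0$ and $T\ge1$ such that $|\Phi_Tx|\le|x|/2$ whenever $\sigma\in\mathcal S$ and $|\bar C_k\Phi_kx|\le\delta|\Phi_kx|$ for all $k<T$.

**Theorem 2.5.** *Some $N$-symbol encoder and controller make the closed loop ISS over $\mathcal S$ if and only if the plant is stabilizable and detectable over $\mathcal S$ and $\log N>\tau_sh(\mathcal S)$.*

The next result gives the weakest hypotheses for a slow-switching theorem of the type proved in [6], in the present sampled setting. Let $H_p$ be the product of $\max\{1,|z|\}$ over the eigenvalues $z$ of $e^{A_p\tau_s}$, counted with multiplicity.

**Theorem 2.6.** *Fix $\tau_s$, $N$, and $N_0$. ISS over $\mathcal S(\tau_a,N_0)$ is achievable with an $N$-level quantizer for all sufficiently large $\tau_a$ if and only if, for every $p\in\mathcal P$, the pair $(A_p,B_p)$ is stabilizable, the discrete-time pair $(C_p,e^{A_p\tau_s})$ is detectable, and $N>H_p$.*

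With one mode, this says that a threshold quantizer of the output attains the classical data-rate bound. The last theorem shows that quantization need not increase the required dwell time.

**Theorem 2.7.** *Let $\mathcal S=\mathcal S(\tau_a,N_0)$ with any $\tau_a>0$. Suppose that there are uniformly bounded, measurable, causal gains $K_\sigma(t)$ and $L_\sigma(t)$ for which $\dot x=(A_\sigma+B_\sigma K_\sigma)x$ and $\dot e=(A_\sigma+L_\sigma C_\sigma)e$, with the jumps (2), are exponentially stable uniformly in $\sigma\in\mathcal S$ and in the initial time. Then, for every sufficiently small $\tau_s$, ISS over $\mathcal S$ is achievable with a threshold quantizer with $N=2$.*

## III. The proof of sufficiency

We prove that (c) implies (a). The samples are grouped into blocks. We first design the thresholds within one block, and then give the update of the zoom parameter between blocks.

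### A. Reduction to one block

Set
$$\eta:=\frac1{2\,(n+1)!\,16^n}.$$
By (7) and Definition 2.2, we can fix $T$ so large that

$$
\det(\Phi_T|V)\le\eta N^{\nu(V,T)},\qquad\|X_\sigma(T\tau_s)\|\le\tfrac12 \tag{8}
$$

for all $\sigma\in\mathcal S$ and $V\ne\{0\}$. Let $\Gamma\ge1$ bound $\|\Phi_\sigma(t,s)\|$ and $\|C_p\Phi_\sigma(t,s)\|$ for all $\sigma\in\mathcal S$, $p\in\mathcal P$, and $0\le s\le t\le T\tau_s$.

Block $j$ starts at $t_j:=jT\tau_s$. The quantizer and the controller both compute an estimate $\xi$, which starts at $\xi(0)=0$ and obeys $\dot\xi=A_\sigma\xi+B_\sigma u$ with the jumps (2). At each $t_j$ with $j\ge1$, after the jump if there is one, a correction determined by the symbols and the modes is added to $\xi$. Let $\xi_j$ be the resulting value, with $\xi_0=0$, and let $e_j:=x(t_j)-\xi_j$. The control is

$$
u(t)=U_{\sigma(\cdot+t_j)}(t-t_j)\,\xi_j\qquad(t_j\le t<t_{j+1}). \tag{9}
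$$

Consider one block, move its starting time to zero, and write $e$ for its initial error. By linearity,

$$
y_k-\bar C_k\xi(k\tau_s)=\bar C_k\Phi_ke+\zeta_k\qquad(0\le k<T), \tag{10}
$$

and the error at the end of the block, before the correction, is

$$
Fw:=\Phi_Te+\zeta_T,\qquad w:=(e,\zeta_0,\dots,\zeta_T).
$$

The vectors $\zeta_k$ collect the effect of the disturbances, and $|\zeta_k|\le(1+\Gamma T\tau_s)\|(d,v)\|$.

A *test* is one coordinate of the right side of (10), regarded as a linear function of $w$. It has the form $he+\zeta$, where $h$ is a row vector with $|h|\le\Gamma$ and $\zeta$ is a coordinate of some $\zeta_k$. The tests *available at step $k$* are those of sample $k$.

Say that step $k$ *probes* $V$ if some available test has
$$\|h|_V\|\ge\delta':=\frac{\delta\eta}{\Gamma^{n}\sqrt{n_y}} .$$
Let $\tilde\nu(V)$ be the number of steps that probe $V$.

**Lemma 3.1.** *For all $\sigma\in\mathcal S$ and $V\ne\{0\}$,*

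$$
\det(\Phi_T|V)\le\eta N^{\tilde\nu(V)}. \tag{11}
$$

*Proof.* We may assume $\det(\Phi_T|V)>\eta$. The smallest singular value of $\Phi_T|_V$ is then at least $\eta\Gamma^{1-n}$. Hence
$$|\Phi_kx|\ge|\Phi_Tx|/\Gamma\ge\eta\Gamma^{-n}|x|\qquad(x\in V,\ k\le T).$$
If $V$ is visible at sample $k$, it follows that $\|\bar C_k\Phi_k|_V\|\ge\delta\eta\Gamma^{-n}$, so step $k$ probes $V$. Thus $\tilde\nu(V)\ge\nu(V,T)$, and (8) gives the claim. $\square$

From now on we use only two facts about the available tests: they satisfy (11), and those of step $k$ are determined by $\sigma|_{[0,k\tau_s]}$.

### B. Reducing the uncertainty by "zooming in"

Put $\Theta:=n!\,(16\Gamma)^n$ and $\kappa:=4^{-n}/\Theta$. Choose $g\in(0,1)$ so small that

$$
\frac{\Theta g}{\kappa^2}\le\frac{4^{-n}}2,\qquad\frac{4Tn^{3/2}\Gamma g}{\delta'\kappa^2}\le N^{-T}, \tag{12}
$$

and let $b_i:=g^{i-1}$ for $i\ge1$.

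A *box* $\mathscr B$ consists of an orthonormal basis $f_1,\dots,f_n$ and half-lengths $a_1\ge\dots\ge a_n>0$. It is *admissible* if

$$
a_n\ge b_n,\qquad\pi_l(a)\le\pi_l(b)\quad(l=1,\dots,n).
$$

We associate with it the norms

$$
\|e\|_{\mathscr B}:=\max_i\frac{|f_i^\top e|}{a_i},\qquad\|w\|_{\mathscr B}:=\max\Big\{\|e\|_{\mathscr B},\ g^{-n}\max_k|\zeta_k|\Big\}.
$$

Every admissible box has $g^{n-1}\le a_i\le1$, so

$$
|e|/\sqrt n\le\|e\|_{\mathscr B}\le g^{1-n}|e|. \tag{13}
$$

A *threshold rule* chooses at step $k$ an available test $\psi_k$ and $N-1$ thresholds, using only $\sigma|_{[0,k\tau_s]}$ and the earlier answers. The answer at step $k$ is one of the $N$ intervals, whose closure we denote by $J_k$. The *cell* of a sequence of answers is the closed convex set

$$
P:=\{w:\ \psi_k(w)\in J_k\ \text{ for }0\le k<T\}.
$$

The next lemma is the central step. Its conclusion covers all points of the cell, including those far outside the box.

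**Lemma 3.2.** *For every admissible box $\mathscr B$ there is a threshold rule with the following property. For every $\sigma\in\mathcal S$, every cell $P$, and every $w_0\in P$ with $\|w_0\|_{\mathscr B}\le1$, there is an admissible box $\mathscr B'$ such that*

$$
\|F(w-w_0)\|_{\mathscr B'}\le\tfrac14\max\{1,\|w\|_{\mathscr B}\}\qquad(w\in P). \tag{14}
$$

*Proof.* The proof has five steps.

*1) Critical dimensions.* Extend the half-lengths by $a_i:=g^n$ for $n<i\le2n$. The extended sequence is nonincreasing. Call $l\in\{1,\dots,n\}$ *critical* if $\pi_l(a)\ge\kappa\pi_l(b)$.

For critical $l$, admissibility gives $a_l=\pi_l(a)/\pi_{l-1}(a)\ge\kappa b_l$. It also gives $a_{l+1}\le b_{l+1}/\kappa$ when $l<n$. The same inequality holds for $l=n$ because $a_{n+1}=b_{n+1}$. Hence

$$
a_{l+1}/a_l\le g/\kappa^2\qquad(l\text{ critical}). \tag{15}
$$

Let $V_l:=\operatorname{span}\{f_1,\dots,f_l\}$ and $D_l:=\{x\in V_l:\|x\|_{\mathscr B}\le2\}$. The $l$-dimensional volume of $D_l$ is $4^l\pi_l(a)$. Let $\lambda_l$ be the uniform probability measure on $D_l$.

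*2) The thresholds.* For each critical $l$, the rule maintains a finite measure $m_{l,k}$ on $D_l$, starting from $m_{l,0}=\lambda_l$. Let $I_k$ be the set of critical $l$ such that step $k$ probes $V_l$. If $I_k$ is empty, use any test and any thresholds.

Otherwise, choose an available test $\psi_k$ whose row $h_k$ has norm at least $\delta'$ on $V_{\min I_k}$. Since the subspaces are nested,

$$
\|h_k|_{V_l}\|\ge\delta'\qquad(l\in I_k). \tag{16}
$$

Each $m_{l,k}$ will have a density with respect to $\lambda_l$. By (16), the image of $\sum_{l\in I_k}m_{l,k}$ under $x\mapsto h_kx$ is then a compactly supported measure on $\mathbb R$ without atoms. Choose thresholds that divide it into $N$ intervals of equal mass. After the answer $J_k$, set

$$
m_{l,k+1}:=\begin{cases}N\,\mathbf 1_{\{h_kx\in J_k\}}\,m_{l,k},&l\in I_k,\\ m_{l,k},&l\notin I_k.\end{cases}
$$

Whatever the answer, this update preserves the total mass $\sum_lm_{l,k}(D_l)$, which is initially at most $n$. Define
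$$
G_l:=\{x\in D_l:\ h_kx\in J_k\text{ for all }k\text{ such that }l\in I_k\}.
$$
Then $m_{l,T}=N^{\tilde\nu(V_l)}\mathbf 1_{G_l}\lambda_l$, and therefore

$$
\lambda_l(G_l)\le nN^{-\tilde\nu(V_l)}\qquad\text{for every critical }l. \tag{17}
$$

*3) Projections of the cell.* Let $P_2:=\{w\in P:\|w\|_{\mathscr B}\le2\}$. For critical $l$, let $Y_l$ be the set of orthogonal projections onto $V_l$ of the $e$-components of the points of $P_2$. This is a compact convex subset of $D_l$.

If $x\in Y_l$ comes from $w\in P_2$, then
$$
|\psi_k(w)-h_kx|\le2\sqrt n\,\Gamma a_{l+1}+2g^n\le4n\Gamma a_{l+1}.
$$
Since $\psi_k(w)\in J_k$, either $x\in G_l$, or $h_kx$ is within $4n\Gamma a_{l+1}$ of an endpoint of $J_k$ for some $k$ with $l\in I_k$. The second alternative places $x$ in one of at most $2T$ slabs.

For each such slab, (16) provides $i\le l$ with $|h_kf_i|\ge\delta'/\sqrt n$. Under $\lambda_l$, the $i$th coordinate is independent of the others and uniform on an interval of length $4a_i\ge4a_l$. The slab therefore has measure at most $2n^{3/2}\Gamma a_{l+1}/(\delta'a_l)$. From (12), (15), and (17) we obtain

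$$
\lambda_l(Y_l)\le nN^{-\tilde\nu(V_l)}+N^{-T}\le(n+1)N^{-\tilde\nu(V_l)}. \tag{18}
$$

*4) Volumes at the end of the block.* Let $Z:=\{F(w-w_0):w\in P_2\}$. We claim that

$$
|z_1\wedge\dots\wedge z_l|\le4^{-n}\pi_l(b)\qquad(z_1,\dots,z_l\in Z,\ 1\le l\le n). \tag{19}
$$

Put $\phi_i:=\Phi_Tf_i$ for $i\le n$, and let $\phi_{n+1},\dots,\phi_{2n}$ be the standard basis of $\mathbb R^n$. Then $|\phi_i|\le\Gamma$. Expanding the $e$-component of $w-w_0$ in the basis $f_i$ and its $\zeta_T$-component in the standard basis, we can write
$$z_r=\sum_{i=1}^{2n}\theta_{ir}\phi_i,\qquad|\theta_{ir}|\le4a_i.$$
Consequently,

$$
z_1\wedge\dots\wedge z_l=\sum_{i_1<\dots<i_l}\det[\theta_{i_qr}]_{q,r=1}^l\ \phi_{i_1}\wedge\dots\wedge\phi_{i_l}. \tag{20}
$$

There are at most $4^n$ terms, each of norm at most $n!\,(4\Gamma)^na_{i_1}\cdots a_{i_l}$. The sum has norm at most $\Theta\pi_l(a)$. This proves (19) when $l$ is not critical, since $\Theta\kappa=4^{-n}$.

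Now let $l$ be critical. Every index set other than $\{1,\dots,l\}$ satisfies $a_{i_1}\cdots a_{i_l}\le\pi_l(a)\,a_{l+1}/a_l$. By (12) and (15), these terms together contribute at most $4^{-n}\pi_l(a)/2$.

In the remaining term, the absolute value of the determinant is $l!$ times the volume of a simplex with vertices in $Y_l$. By convexity, that simplex lies in $Y_l$. Also, $|\phi_1\wedge\dots\wedge\phi_l|=\det(\Phi_T|V_l)$. By (11) and (18), this term has norm at most

$$
l!\,4^l\pi_l(a)\,\lambda_l(Y_l)\,\det(\Phi_T|V_l)\le(n+1)!\,4^n\eta\,\pi_l(a)=\tfrac12\,4^{-n}\pi_l(a).
$$

Since $\pi_l(a)\le\pi_l(b)$, (19) follows.

*5) The new box.* Construct orthonormal vectors $f_1',\dots,f_n'$ successively. Let $z_i\in Z$ maximize the distance to $\operatorname{span}\{f_1',\dots,f'_{i-1}\}$, and call this distance $a_i'$. Let $f_i'$ be the normalized component of $z_i$ orthogonal to that span. If $a_i'=0$, take any unit vector orthogonal to the span.

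Then $a'$ is nonincreasing, and $|f_i'^\top z|\le a_i'$ for all $z\in Z$. Moreover, $\pi_l(a')$ is either zero or $|z_1\wedge\dots\wedge z_l|$, so (19) gives $\pi_l(4a')\le\pi_l(b)$.

Let $\mathscr B'$ have the basis $f_i'$ and the half-lengths $\max\{4a_i',b_n\}$. Suppose that exactly $q$ of the numbers $4a_i'$ are at least $b_n$. For $l\le q$, the $l$th partial product is $\pi_l(4a')\le\pi_l(b)$. For $l>q$, it is $\pi_q(4a')\,b_n^{l-q}\le\pi_l(b)$. Thus $\mathscr B'$ is admissible, and $\|z\|_{\mathscr B'}\le1/4$ on $Z$.

Finally, let $w\in P$ be arbitrary, and put $\rho:=\max\{1,\|w\|_{\mathscr B}\}$. The point $(1-\rho^{-1})w_0+\rho^{-1}w$ belongs to $P$ by convexity, and its norm is at most $2$. Hence $\rho^{-1}F(w-w_0)\in Z$, which proves (14). $\square$

### C. Recovering from saturation by "zooming out"

Let $G:=2g^{1-n}(\sqrt n\,\Gamma+1)$. By (13),

$$
\|Fw\|_{\mathscr B'}\le\tfrac G2\|w\|_{\mathscr B} \tag{21}
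$$

for all $w$, all $\sigma\in\mathcal S$, and all admissible boxes $\mathscr B,\mathscr B'$.

Block $j$ uses an admissible box $\mathscr B_j$ and a zoom parameter $\mu_j>0$. We start with $\mu_0=1$ and any box with half-lengths $b_1,\dots,b_n$. Let $w_j$ be the true value of $w$ in block $j$. The update rule is as follows.

1. Apply the rule of Lemma 3.2 for $\mathscr B_j$ to the quantities (10) divided by $\mu_j$. A threshold $\theta$ thus becomes the threshold $(\bar C_k\xi(k\tau_s))_i+\mu_j\theta$ for the selected coordinate $i$ of $y_k$. The resulting cell $P$ satisfies $w_j\in\mu_jP$.
2. At time $t_{j+1}$, choose a point $\hat w_j\in\mu_jP$ of least norm $\|\cdot\|_{\mathscr B_j}$, and add $F\hat w_j$ to $\xi$.
3. If $\|\hat w_j\|_{\mathscr B_j}\le\mu_j$, *zoom in*: set $\mu_{j+1}=\mu_j/2$, and let $\mathscr B_{j+1}$ be the box given by Lemma 3.2 for $w_0=\hat w_j/\mu_j$.
4. Otherwise, *zoom out*: set $\mu_{j+1}=\max\{1,2G\mu_j\}$ and $\mathscr B_{j+1}=\mathscr B_j$.

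Ties are broken by a fixed convention. All choices depend only on the symbols and the modes observed so far, so this defines a threshold quantizer and a controller.

Put $E_j:=\|e_j\|_{\mathscr B_j}$ and $W:=g^{-n}(1+\Gamma T\tau_s)\|(d,v)\|$. We have $e_{j+1}=F(w_j-\hat w_j)$ and
$$\|\hat w_j\|_{\mathscr B_j}\le\|w_j\|_{\mathscr B_j}\le\max\{E_j,W\}.$$
Together with (14) and (21), this yields

$$
E_{j+1}\le G\max\{E_j,W\}\quad\text{in every block}, \tag{22}
$$
$$
E_{j+1}\le\tfrac14\max\{\mu_j,E_j,W\}\quad\text{if block }j\text{ zooms in}, \tag{23}
$$
$$
\mu_j<\max\{E_j,W\}\quad\text{if block }j\text{ zooms out}. \tag{24}
$$

**Lemma 3.3.** *There is $\varphi\in\mathcal K_\infty$, depending only on $G$, such that*

$$
E_j\le\varphi(E_0)\,2^{-j/2}+\varphi(GW)\qquad(j\ge0). \tag{25}
$$

*Proof.* Let $M_j:=\max\{E_j,\mu_j\}$. An *excursion* is a maximal interval of indices on which $M_j>W$. Outside the excursions, $E_j\le W$.

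Consider an excursion that starts at $s$. If $s\ge1$, then $M_{s-1}\le W$. Zooming in would give $M_s\le W/2$, so block $s-1$ zoomed out. Therefore $1\le\mu_s\le\max\{1,2GW\}$, and $E_s\le GW$ by (22). Put $r:=GW$ in this case, and $r:=\max\{E_0,W\}$ if $s=0$. In both cases,

$$
\max\{E_s,W\}\le r,\qquad1\le\mu_s\le M_s\le\bar r:=\max\{1,2r\}.
$$

An index $j$ of the excursion is of one of two types.

- If $E_j\le\mu_j$, then $\mu_j>W$. By (24), block $j$ zooms in. By (23), $E_{j+1}\le\mu_{j+1}$ and $M_{j+1}=M_j/2$.
- If $E_j>\mu_j$, then $E_j>W$. By (23) when zooming in, and by (22) when zooming out, $E_{j+1}/\mu_{j+1}\le\frac12E_j/\mu_j$. In either case $M_{j+1}\le\max\{1,2GM_j\}$.

The indices of the second type thus form an initial segment of the excursion. Since $E_s/\mu_s\le r$, its length $\ell$ is at most $\log_2\bar r$. With $\chi:=1+\log_2(4G)$, it follows that

$$
E_{s+i}\le M_{s+i}\le(4G)^\ell\,\bar r\,2^{-i}\le\bar r^{\chi}2^{-i}
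$$

throughout the excursion. On the other hand, (22) gives $E_{s+i}\le G^ir$. Choose $\alpha\in(0,1)$ with $(2G)^\alpha=\sqrt2$. The weighted geometric mean of the two bounds gives

$$
E_{s+i}\le(G^ir)^\alpha(\bar r^\chi2^{-i})^{1-\alpha}\le\varphi(r)\,2^{-i/2},\qquad\varphi(r):=r^\alpha\max\{1,2r\}^\chi .
$$

The function $\varphi$ is of class $\mathcal K_\infty$, and $\varphi(r)\ge r$. Hence (25) holds both inside and outside the excursions. $\square$

### D. Input-to-state stability

By (9), $\xi(t)=X_{\sigma(\cdot+t_j)}(t-t_j)\xi_j$ within block $j$. Since $\xi_j=x(t_j)-e_j$, (8) and (13) give a constant $c_1$, independent of $\sigma$, such that

$$
|x(t_{j+1})|\le\tfrac12|\xi_j|+|Fw_j|\le\tfrac12|x(t_j)|+c_1(E_j+W),
$$
$$
|x(t)|+|u(t)|\le c_1\big(|x(t_j)|+E_j+W\big)\qquad(t_j\le t<t_{j+1}).
$$

Insert (25) and sum the geometric series. For some constant $c_2$ and all $t\in[t_j,t_{j+1})$,

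$$
|x(t)|+|u(t)|\le c_2\big(|x(0)|+\varphi(E_0)\big)2^{-j/2}+c_2\,\varphi(GW).
$$

Since $E_0\le g^{1-n}|x(0)|$, this is (5) with an exponentially decaying $\beta$. We have proved that (c) implies (a), together with the last assertion of Theorem 2.4. $\square$

## IV. The proof of necessity

Clearly (a) implies (b). We show that (b) implies (c). Fix a loop as in (b), and set $\alpha=\delta:=\varepsilon/\Lambda$. We first show that the same quantizer and controller keep a slightly more unstable plant bounded. We then derive stabilizability and $(\mathrm V_N)$ from this fact.

*1) A perturbed plant.* Let $\sigma\in\mathcal S$, and let $\tilde C_k$ be any matrices with $\|\tilde C_k-\bar C_k\|\le\delta$. Connect the given quantizer and controller to

$$
\dot x=(A_\sigma+\alpha I)x+B_\sigma u,\qquad y_k=\tilde C_kx(k\tau_s), \tag{26}
$$

with the jumps (2). We claim that

$$
|x(0)|\le\varepsilon\quad\Longrightarrow\quad|x(t)|+|u(t)|\le\Lambda\quad(t\ge0). \tag{27}
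$$

Let $\operatorname{sat}$ be the radial projection onto the ball of radius $\Lambda$. Drive the original loop with
$$d(t)=\alpha\operatorname{sat}(x(t)),\qquad v_k=(\tilde C_k-\bar C_k)\operatorname{sat}(x(k\tau_s)).$$
The map $\operatorname{sat}$ is Lipschitz, so the solution is defined uniquely, one sampling interval after another. These disturbances are bounded by $\varepsilon$. By (b), $|x|+|u|\le\Lambda$ at all times. Thus $\operatorname{sat}(x)=x$, and the solution is that of (26). This proves (27).

*2) Stabilizability.* Take $\tilde C_k=\bar C_k$. Let $(x^i,u^i)$ be the closed-loop solution of (26) that starts at $\varepsilon$ times the $i$th standard basis vector. The loop is causal, so $u^i(t)$ depends only on $\sigma|_{[0,t]}$. By (27), the matrices

$$
X_\sigma(t)=\frac{e^{-\alpha t}}\varepsilon\,[x^1(t)\ \cdots\ x^n(t)],\qquad U_\sigma(t)=\frac{e^{-\alpha t}}\varepsilon\,[u^1(t)\ \cdots\ u^n(t)]
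$$

satisfy Definition 2.2.

*3) The volume condition.* Choose $T\ge1$ with $\Lambda e^{-\alpha T\tau_s}/\varepsilon\le1/2$. Fix $\sigma\in\mathcal S$ and a subspace $V$ of dimension $l\ge1$. We may assume $\det(\Phi_T|V)>0$.

Let $\Pi_k$ be the orthogonal projection onto $\Phi_kV$. Set $\tilde C_k:=\bar C_k$ if $V$ is visible at sample $k$, and $\tilde C_k:=\bar C_k(I-\Pi_k)$ otherwise. Then $\|\tilde C_k-\bar C_k\|\le\delta$, so (27) applies.

Let $x(0)$ range over the ball $D$ of radius $\varepsilon$ in $V$, and let $\mathcal N$ be the number of strings $(s_0,\dots,s_{T-1})$ that occur. The solution of (26) has the form

$$
x(k\tau_s)=e^{\alpha k\tau_s}\Phi_kx(0)+r_k(s_0,\dots,s_{k-1}),
$$

where $r_k$ is the contribution of the input. If $V$ is not visible at sample $k$, then $y_k=\tilde C_kr_k(s_0,\dots,s_{k-1})$. By (4), $s_k$ is then determined by the earlier symbols. Consequently,

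$$
\mathcal N\le N^{\nu(V,T)}. \tag{28}
$$

By (27), the set $e^{\alpha T\tau_s}\Phi_TD$ is covered by the $\mathcal N$ balls of radius $\Lambda$ with centers $-r_T(s_0,\dots,s_{T-1})$. The intersection of each ball with $\Phi_TV$ is empty or is an $l$-dimensional ball of radius at most $\Lambda$. Comparing volumes, we get

$$
\det(\Phi_T|V)\le\Big(\frac{\Lambda e^{-\alpha T\tau_s}}\varepsilon\Big)^l\mathcal N\le\frac{\mathcal N}2. \tag{29}
$$

Inequalities (28) and (29) give (6), and Theorem 2.4 is proved. $\square$

**Remark 4.1.** Suppose that the signals in $\mathcal S$ switch only at sampling times.

(a) The parameter $\delta$ can then be eliminated. For $J\subset\{0,\dots,T-1\}$, let $\mathcal K_J:=\bigcap_{k\in J}\ker\bar C_k\Phi_k$, with $\mathcal K_\emptyset=\mathbb R^n$. Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $\Phi_T|_{\mathcal K_J}$. Condition $(\mathrm V_N)$ holds if and only if, for some $T$,

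$$
\varsigma_1\cdots\varsigma_l<N^{T-|J|}\qquad\text{for all }\sigma\in\mathcal S,\ J,\text{ and }1\le l\le\dim\mathcal K_J. \tag{30}
$$

For each $T$, this is a finite list of inequalities.

Necessity follows because $\nu(V,T)\le T-|J|$ for $V\subset\mathcal K_J$. Conversely, choose $\vartheta\in(0,1)$ larger than every ratio of the left side of (30) to the right side. Suppose that $\det(\Phi_T|V)\le\vartheta N^{\nu(V,T)}$ failed along a sequence $\delta\to0$. Pass to a subsequence on which $\sigma|_{[0,T\tau_s]}$, the dimension of $V$, and the set $J$ of invisible samples are constant, and on which $V$ converges. The limit lies in $\mathcal K_J$ and has volume factor at least $\vartheta N^{T-|J|}$, a contradiction.

(b) In this case the criterion is also exact without disturbances. Suppose that, for $d=v=0$, a loop with an $N$-level quantizer satisfies $|x(t)|+|u(t)|\le\Lambda e^{-\alpha t}$ for some $\alpha>0$, all $\sigma\in\mathcal S$, and all $|x(0)|\le\varepsilon$. Steps 2 and 3, applied to the unperturbed plant with $\delta=0$, give stabilizability and (30). Hence (c) holds.

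## V. The proofs of Theorems 2.5–2.7

### A. Encoders that store samples

*Proof of Theorem 2.5.* In Section IV, the form (4) was used only for (28). For an encoder, we therefore still obtain stabilizability and (29). Since $\mathcal N\le N^T$, the supremum of $\det(\Phi_T|V)$ is less than $N^T$, so $\tau_sh(\mathcal S)<\log N$.

If $\nu(V,T)=0$, induction on $k$ shows that all initial states in $D$ produce the same outputs and symbols. Then $\mathcal N=1$, and (29) applied to lines gives detectability.

For the converse, take $\delta$ from the definition of detectability. The hypotheses provide $c\ge1$ and $\vartheta\in(0,1)$ such that, for all $k$, $\sigma$, and $V\ne\{0\}$,

$$
\det(\Phi_k|V)\le c(\vartheta N)^k,\qquad\text{and}\qquad\det(\Phi_k|V)\le c\vartheta^k\ \text{ if }\nu(V,k)=0.
$$

The second bound follows by iterating the detectability inequality on every vector of $V$. Let $k_1$ be the first sample at which $V$ is visible, with $k_1=T$ if there is none before $T$. Splitting the block at $k_1$ gives

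$$
\det(\Phi_T|V)\le c^2\vartheta^TN^{T-k_1}.
$$

Choose $T$ so that $c^2\vartheta^T\le\eta$ and $\|X_\sigma(T\tau_s)\|\le1/2$. Let the encoder store the samples of the current block, so that all tests of samples $0,\dots,k$ are available at step $k$.

If $\det(\Phi_T|V)>\eta$, then $k_1<T$. The proof of Lemma 3.1 shows that some test of sample $k_1$ has $\|h|_V\|\ge\delta'$. This test remains available at all later steps, so $\tilde\nu(V)\ge T-k_1$. Thus (11) holds, and Sections III-B to III-D apply without change. $\square$

### B. Slow switching

*Proof of Theorem 2.6.* For necessity, apply Theorem 2.4(c) to the constant signal $p$. Definition 2.2 implies that $(A_p,B_p)$ is stabilizable. Applying (6) to the lines in the unobservable subspace of $(C_p,e^{A_p\tau_s})$ gives detectability. If $H_p>1$, applying (6) to the unstable subspace gives $H_p^T\le N^T/2$. Hence $N>H_p$ in all cases.

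For sufficiency, choose $K_p$ so that $A_p+B_pK_p$ is Hurwitz. The transition matrix under $u=K_\sigma x$ is bounded by $c^{1+N_\sigma(t,0)}e^{-\lambda t}$ for some $c\ge1$ and $\lambda>0$. The plant is therefore stabilizable over $\mathcal S(\tau_a,N_0)$ for large $\tau_a$.

To verify $(\mathrm V_N)$, we use a minimum-energy metric for each mode, dual to the one that appears in [23]. Choose $\vartheta<1$ so close to $1$ that, for every $p$, the matrix $\tilde A:=\vartheta^{-2}e^{A_p\tau_s}$ has the following properties:

- it has no eigenvalue on the unit circle;
- the pair $(C_p,\tilde A)$ is detectable;
- the product of the moduli of its unstable eigenvalues is at most $N$.

Fix $p$. In suitable coordinates, $\tilde A=\operatorname{diag}(A_+,A_-)$ and $C_p=[C_+\ \ C_-]$, where $A_+^{-1}$ and $A_-$ are Schur and $(C_+,A_+)$ is observable. There are positive definite $Q_\pm$ such that

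$$
A_+^\top Q_+A_+=Q_++C_+^\top C_+,\qquad A_-^\top Q_-A_-=Q_--C_-^\top C_--I.
$$

Use the inner product given by $Q_p:=\operatorname{diag}(Q_+,Q_-)$. In this inner product, the singular values of $A_+$ are at least $1$ and have product $|\det A_+|\le N$, while those of $A_-$ are at most $1$. Hence $e^{A_p\tau_s}$ multiplies $Q_p$-volumes of every positive dimension by at most $\vartheta N$. Moreover,

$$
|\tilde Ax|_{Q_p}^2-|x|_{Q_p}^2\le|C_+x_+|^2-|C_-x_-|^2=(C_px)^\top(C_+x_+-C_-x_-).
$$

For sufficiently small $\delta$, it follows that $|e^{A_p\tau_s}x|_{Q_p}\le\vartheta|x|_{Q_p}$ whenever $|C_px|\le\delta|x|$.

Measure volumes at sample $k$ with $Q_{\sigma(k\tau_s)}$. An interval $(k\tau_s,(k+1)\tau_s]$ without a switch multiplies volumes in $\Phi_kV$ by at most $\vartheta N$ if $V$ is visible at sample $k$, and by at most $\vartheta$ otherwise. For $\tau_a\ge\tau_s$, any other interval contains at most $N_0+1$ switches, so its volume factor is bounded independently of $\tau_a$. Consequently,

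$$
\det(\Phi_T|V)\le c_3^{\,1+N_0+T\tau_s/\tau_a}\,\vartheta^TN^{\nu(V,T)},
$$

with $c_3\ge1$ independent of $\tau_a$. This implies (7) as soon as $c_3^{\tau_s/\tau_a}\vartheta<1$. $\square$

### C. One bit per sample

*Proof of Theorem 2.7.* The gain $K_\sigma$ gives stabilizability, so it remains to verify $(\mathrm V_2)$. Let $\Psi_\sigma$ be the transition matrix of the observer error system. Choose $t_*>0$ with $\|\Psi_\sigma(t,0)\|\le1/4$ for all $t\ge t_*$ and $\sigma\in\mathcal S$.

For $\tau_s\le1$, let $T:=\lceil t_*/\tau_s\rceil$. Let $\Gamma\ge1$ bound $\|\Phi_\sigma(t,0)\|$ and $\|C_p\Phi_\sigma(t,0)\|$ on $[0,t_*+1]$. This bound and the constants below do not depend on $\tau_s$ or $\sigma$.

If $\det(\Phi_T|V)\le1/2$, then (6) holds. Otherwise $V$ contains a unit vector $x_0$ with $|\Phi_Tx_0|>1/2$. Put $y(t):=C_{\sigma(t)}\Phi_\sigma(t,0)x_0$. Variation of constants gives

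$$
\Phi_Tx_0=\Psi_\sigma(T\tau_s,0)x_0-\int_0^{T\tau_s}\Psi_\sigma(T\tau_s,t)L_\sigma(t)y(t)\,dt,
$$

so $\int_0^{T\tau_s}|y(t)|\,dt\ge c_4$ for some $c_4>0$.

The function $y$ is uniformly bounded and uniformly Lipschitz between switches, and (3) bounds the number of switches. Hence $\tau_s\sum_{k<T}|y(k\tau_s)|\ge c_4-c_5\tau_s$ for some $c_5$. A sample at which $V$ is visible contributes at most $\Gamma$ to the sum, and any other sample contributes at most $\delta\Gamma$. Therefore

$$
\tau_s\Gamma\,\nu(V,T)\ge c_4-c_5\tau_s-\delta\Gamma(t_*+1)\ge c_4/2
$$

for small $\delta$ and $\tau_s$. Thus $\nu(V,T)\ge c_4/(2\Gamma\tau_s)$, whereas $\det(\Phi_T|V)\le\Gamma^n$. Inequality (6) with $N=2$ follows for all sufficiently small $\tau_s$. $\square$

## VI. An example

The following plant separates Theorems 2.4 and 2.5. Let $a>0$, $\omega:=\pi/(2\tau_s)$, and

$$
A_1=A_2=\begin{bmatrix}a&-\omega\\ \omega&a\end{bmatrix},\qquad B_1=B_2=I,\qquad C_1=[1\ \ 0],\qquad C_2=[0\ \ 1],
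$$

with identity jump matrices. Only the sensor switches. Both modes are controllable and observable, and both sampled pairs $(C_p,e^{A_p\tau_s})$ are observable. The entropy is $2a$ for every class of switching signals.

**Proposition 6.1.** *Let $\mathcal S=\mathcal S(\tau_a,N_0)$ with $N_0\ge3$. ISS is achievable with an $N$-level quantizer if and only if*

$$
\tau_a>\tau_s\quad\text{and}\quad\frac{\log N}{\tau_s}>2a\,\frac{\tau_a}{\tau_a-\tau_s}. \tag{31}
$$

*It is achievable with an $N$-symbol encoder if and only if $\tau_a>\tau_s$ and $(\log N)/\tau_s>2a$.*

*Proof.* The plant is stabilizable, and $\Phi_k$ is $e^{ak\tau_s}$ times the rotation by $k\pi/2$.

Take $\delta=1/2$. The whole plane is visible at every sample and has volume factor $e^{2aT\tau_s}$. A line has volume factor $e^{aT\tau_s}$. If there is no switch between two consecutive samples, they measure orthogonal coordinates of the initial state, so the line is visible at one of them.

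The $T-\nu$ samples at which a line is invisible form at most $\nu+1$ runs, and each adjacent pair within a run requires a switch. Thus $T-\nu\le\nu+1+N_0+T\tau_s/\tau_a$, that is,

$$
\nu(V,T)\ge\frac T2\Big(1-\frac{\tau_s}{\tau_a}\Big)-\frac{N_0+1}2. \tag{32}
$$

Hence (31) implies (7). Inequality (32) also shows that the plant is detectable when $\tau_a>\tau_s$.

For the converse, suppose first that $\rho:=\tau_a/\tau_s\ge1$. Let $\sigma(0)=1$, and switch at the times $k_i\tau_s$, $i\ge1$, where

$$
k_i:=i+2\lfloor i(\rho-1)/2\rfloor\qquad(i\ge0).
$$

We have $i\rho-2<k_i\le i\rho$. If $(s,t]$ contains switches $i,\dots,j$, then $t-s>(j-i)\tau_a-2\tau_s$, so $j-i+1<3+(t-s)/\tau_a$. Therefore $\sigma\in\mathcal S$.

Let $V=\ker C_1$. The differences $k_i-k_{i-1}$ are positive and odd. By induction, the output vanishes on $\Phi_kV$ for $k=k_{i-1},k_{i-1}+2,\dots,k_i-1$. Hence, for every $\delta>0$,

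$$
\nu(V,k_i)\le\frac{k_i-i}2\le\frac{k_i}2\Big(1-\frac1\rho\Big).
$$

Inequality (7) now forces $(1-1/\rho)\log N>2a\tau_s$, which is (31).

When $\rho=1$, this growing line is never visible, so both detectability and $(\mathrm V_N)$ fail. The same signal is admissible for every $\tau_a<\tau_s$. The claims follow from Theorems 2.4 and 2.5. $\square$

For $\tau_s=1$ and $a=0.3$, the smallest admissible values of $N$ are as follows.

| $\tau_a$ | 10 | 5 | 2 | 1.5 | 1.2 | 1.1 |
|---|---|---|---|---|---|---|
| Quantizer | 2 | 3 | 4 | 7 | 37 | 736 |
| Encoder | 2 | 2 | 2 | 2 | 2 | 2 |

The ratio of the two critical rates is $\tau_a/(\tau_a-\tau_s)$, which is unbounded as $\tau_a$ decreases to $\tau_s$. An encoder can continue to describe a stored sample while the corresponding direction is hidden. A quantizer must extract that information while the direction is visible.

## VII. Concluding remarks

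We have characterized input-to-state stabilizability of a switched linear system with known mode through an $N$-level quantizer of its sampled output. The criterion compares the growth of each subspace with the number of samples at which it is visible. Comparing one output coordinate with moving thresholds achieves ISS whenever any quantizer in the class (4) does. Storing samples, by contrast, can reduce the required data rate by an unbounded factor.

The construction shifts the thresholds and spaces them nonuniformly. For a quantizer that can only be rescaled, such as a sampled version of the one in [6], we have proved necessity but not sufficiency. We have also made no attempt to optimize the block length, the ISS gain, or the cost of computing the thresholds. Exact conditions for delayed mode information and for nonlinear modes are left for further study.
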